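\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ed}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\CE}{\mathcal{CE}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Theorem}[Definition]{Theorem}

\title{Second-Order Convergence of Time-Discrete\\ Optimal Transport on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of the variational time discretization that Erbar, Rumpf, Schmitzer and Simon introduced for the transportation distance of Maas on a finite graph. They proved $\Gamma$-convergence, and convergence of geodesics along subsequences with weakly convergent momenta. For a class of means containing the logarithmic, geometric and harmonic mean, we show that with $N$ time steps the squared distance converges with order $N^{-2}$, and that densities and momenta converge with order $N^{-1}$ in $H^1\times L^2$. This holds on the uniform grid for positive boundary data, and on a graded grid uniformly for all boundary data, including Dirac masses. Neither positivity nor smoothness of the geodesic is assumed, and both orders are optimal. For an arbitrary admissible mean the squared distance converges with order $N^{-2}\log^2N$.
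\end{abstract}

\section{Introduction}
The Benamou--Brenier formula \cite{BB} expresses the squared Wasserstein distance as the least kinetic energy of a curve of measures. Maas \cite{Ma} and Mielke \cite{Mi} carried it over to reversible Markov chains on a finite set. In the resulting distance $\W$, the mobility of an edge is a mean $\theta$ of the densities at its two ends. For the logarithmic mean, the Markov semigroup is the gradient flow of the entropy, and convexity of the entropy along geodesics defines a discrete Ricci curvature \cite{EM}.

The metric degenerates where a density vanishes, and geodesics need not stay away from this set. Gangbo, Li and Mou \cite{GLM} and Erbar, Maas and Wirth \cite{EMW} developed a duality theory which allows for this. The latter paper exhibits geodesics that remain in the boundary of the simplex. The former shows, for the arithmetic mean, that the boundary can be reached even between positive densities.

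To compute $\W$, Erbar, Rumpf, Schmitzer and Simon \cite{ERSS} use piecewise affine densities, piecewise constant momenta and the midpoint rule for the action. Their main theorem is the $\Gamma$-convergence of this scheme on uniform grids. They deduce that, along a subsequence, the discrete densities converge in $C^{0,\alpha}$ for $\alpha<\frac12$ and the momenta converge weakly in $L^2$. No rate is given. The scheme has since been used to compute barycenters \cite{GM}.

For transport on a continuous domain, Lavenant \cite{La} proved convergence under joint refinement in space and time, again without a rate. He also pointed out that the lack of strict convexity makes it hard to pass from values to minimizers. First-order estimates are known when the solution is smooth and bounded away from zero \cite{CCWW,NT}. Ishida and Lavenant \cite{IL} obtained order $\frac12$ for arbitrary measures with a dual scheme. On graphs, Chen, Cui, Dieci and Zhou \cite{CCDZ} recently proved a first-order estimate for a different scheme. They assume a $C^1$ geodesic that is bounded away from zero and has a nondegenerate endpoint map.

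\subsubsection*{Contribution}
We show that the scheme of \cite{ERSS} attains the orders expected of a smooth, uniformly convex problem. For the logarithmic, geometric and harmonic mean, Theorem~\ref{thm:main} gives
\[
|\W_N^2-\W^2|\le CN^{-2},\qquad \|\rho^N-\rho\|_{H^1}+\|m^N-m\|_{L^2}\le CN^{-1}.
\]
This holds on the uniform grid of \cite{ERSS} if the two boundary densities are positive. It holds for all boundary data if the grid is graded towards $t=0$ and $t=1$ with any exponent $\gamma>2$. Both orders are optimal, and second order fails for $\gamma<2$. For every mean admitted in \cite{ERSS}, the first estimate holds up to a factor $\log^2N$. The constants depend on the graph, and we make no claim about refinement in space.

The main step is a regularity estimate for discrete minimizers that needs no lower bound on the density. It starts from a comparison of the minimizer with its translate in time, an idea from regularity theory via duality \cite{Br,Sa}. We combine this with a weighted inequality on the graph and a discrete form of Glaeser's inequality \cite{Gl}. The latter involves the maximal function, as do the pointwise interpolation inequalities of \cite{MS}. A quadratic growth property of the action then gives the rate for geodesics. Grading a mesh at an endpoint singularity is a classical device.

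\subsubsection*{Organization}
Section~\ref{sec:graph} recalls the distance and proves quadratic growth. Section~\ref{sec:disc} describes the scheme and its optimality conditions. The a priori bounds are derived in Section~\ref{sec:apriori} and the error estimates in Section~\ref{sec:error}. Section~\ref{sec:two} shows optimality on a graph with two nodes.

\section{Optimal transport on graphs}\label{sec:graph}
\subsection{The discrete transportation distance}
Let $Q$ be an irreducible rate matrix on a finite set $\X$ with at least two points, reversible with respect to the probability measure $\pi$. It suffices to consider antisymmetric momenta, both before and after discretization; see the proof of \cite[Lemma~2.4]{ERSS}. We therefore let $\Ed$ contain one oriented copy $e=(x,y)$ of each edge, with weight $w_e=Q(x,y)\pi(x)>0$. The inner products on nodes and on edges are
\[
\ip{\phi}{\mu}=\sum_x\pi(x)\phi(x)\mu(x),\qquad \ip{v}{n}=\sum_ew_ev_en_e .
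\]
We set $(\nabla\phi)_e=\phi(x)-\phi(y)$ and $\dv=-\nabla^*$. The set of probability densities with respect to $\pi$ is $\Pc(\X)$. Products and quotients of edge functions are taken edgewise, with $0/0=0$.

As in \cite{ERSS}, a mean $\theta:[0,\infty)^2\to[0,\infty)$ is \emph{admissible} if it is continuous, concave, $1$-homogeneous, symmetric, nondecreasing in each variable and smooth on $(0,\infty)^2$, with $\theta(s,s)=s$ and $\theta(0,s)=0$. All means below are admissible. We write $\theta(\mu)$ for the edge function $\theta_e(\mu)=\theta(\mu(x),\mu(y))$ and put
\[
A(\mu,n)=\sum_ew_e\frac{n_e^2}{\theta_e(\mu)}\in[0,\infty]\quad\text{if }\mu\ge0,\qquad A(\mu,n)=\infty\quad\text{otherwise}.
\]
The function $A$ is lower semicontinuous, convex and $1$-homogeneous, hence subadditive.

For $\rho_A,\rho_B\in\Pc(\X)$, let $\CE(\rho_A,\rho_B)$ consist of the pairs $(\rho,m)\in H^1\times L^2$ on $(0,1)$ with $\dot\rho+\dv m=0$, $\rho(0)=\rho_A$ and $\rho(1)=\rho_B$. Then
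\[
\W(\rho_A,\rho_B)^2=\min_{\CE(\rho_A,\rho_B)}\Ac,\qquad \Ac(\rho,m)=\int_0^1A(\rho,m)\dd t .
\]
We often omit the arguments $\rho_A,\rho_B$. Minimizers exist and satisfy $A(\rho,m)=\W^2$ almost everywhere \cite[Theorem~3.2]{EM}. The metric $\W$ is bounded on $\Pc(\X)$ \cite[Corollary~3.4]{ERSS}. Unless stated otherwise, constants $c,C>0$ depend only on $(\X,Q)$, on $\theta$ and on the grading exponent $\gamma$ introduced below.

We call a pair $(a,v)\in\R^\X\times\R^\Ed$ \emph{feasible} if $\ip a\mu\ge\frac12\ip{\theta(\mu)}{v^2}$ for all $\mu\ge0$. In that case, for $\mu\ge0$,
\begin{equation}\label{eq:B}
\begin{aligned}
B_{a,v}(\mu,n)&:=\tfrac12A(\mu,n)-\ip vn+\ip a\mu\\
&=\tfrac12A\big(\mu,n-\theta(\mu)v\big)+\Big[\ip a\mu-\tfrac12\ip{\theta(\mu)}{v^2}\Big]
\end{aligned}
\end{equation}
is a sum of two nonnegative terms. The duality theorem \cite[Theorem~3.3]{EMW}, see also \cite{GLM}, states that
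\begin{equation}\label{eq:dual}
\tfrac12\W^2=\sup\big\{\ip{\phi(1)}{\rho_B}-\ip{\phi(0)}{\rho_A}\big\},
\end{equation}
where $\phi\in C^1([0,1],\R^\X)$ is such that $(-\dot\phi,\nabla\phi)$ is feasible at all times.

\subsection{Regular means}
\begin{Definition}
The mean $\theta$ is \emph{regular} if $\vartheta(z)=\theta(z,1)$ satisfies, for some $K$ and all $0<z\le1$,
\begin{equation}\label{eq:reg}
\vartheta^2\le Kz^2|\vartheta''|,\qquad (z\vartheta')^2\le K\vartheta\cdot\big(z^2|\vartheta''|+z\big).
\end{equation}
\end{Definition}
For the logarithmic mean, $\vartheta(z)=\int_0^1z^\alpha\dd\alpha$. With $L=1+|\log z|$ this gives $\vartheta\asymp L^{-1}$ and $z\vartheta'\asymp z^2|\vartheta''|\asymp L^{-2}$. For the geometric mean all three quantities are multiples of $\sqrt z$. For the harmonic mean, $\vartheta\asymp z\vartheta'\asymp z$ and $z^2|\vartheta''|\asymp z^2$. These three means are therefore regular.

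\begin{Lemma}\label{lem:mean}
Let $\theta$ be regular. For $p,p'\in[0,\infty)^2$ put $\Delta=\theta(p+p')-\theta(p)-\theta(p')\ge0$ and $d=|\theta(p')-\theta(p)|$. Then
\begin{enumerate}
\item[(i)] $d^2\le C|p+p'|\Delta+C|p'-p|^2$, and the last term can be omitted if $(p_1'-p_1)(p_2'-p_2)\le0$;
\item[(ii)] $\big(\sqrt{\theta(p')}-\sqrt{\theta(p)}\big)^2\le C\Delta+C\sum_{j=1,2}\big(\sqrt{p_j'}-\sqrt{p_j}\big)^2$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By continuity we may assume that all entries are positive. The function $g(\lambda)=\theta(p+\lambda(p'-p))$ is concave, and $\Delta=\int_0^1\min(\tau,1-\tau)|g''(\tau)|\dd\tau$. Hence there is $\lambda\in[\frac14,\frac34]$ with $|g''(\lambda)|\le8\Delta$. Taylor's formula at $\lambda$ gives $d\le|g'(\lambda)|+3\Delta$.

Write $(s,t)=p+\lambda(p'-p)$, where by symmetry $z=s/t\le1$. Put $u_1=(p_1'-p_1)/s$ and $u_2=(p_2'-p_2)/t$. At $\lambda$ we have
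\[
g=t\vartheta(z)\le t,\qquad g'=gu_2+tz\vartheta'(z)(u_1-u_2),\qquad |g''|=tz^2|\vartheta''(z)|(u_1-u_2)^2 .
\]
Since $0\le z\vartheta'\le\vartheta$, we get $|g'|\le g|u_2|+g|u_1-u_2|$. By \eqref{eq:reg}, $g^2(u_1-u_2)^2\le8Kt\Delta$. In general $g|u_2|\le|p'-p|$, and under the sign condition $|u_2|\le|u_1-u_2|$. As $t,\Delta\le|p+p'|$, this proves (i).

The left side of (ii) is at most $d^2/(g(0)+g(1))\le d$, so we may assume $d>6\Delta$. Then $d\le2|g'(\lambda)|$ and $g(\lambda)\le\theta(p+p')\le2(g(0)+g(1))$. The second condition in \eqref{eq:reg} yields
\[
\frac{d^2}{g(0)+g(1)}\le\frac{8g'(\lambda)^2}{g(\lambda)}\le C\big(\Delta+su_1^2+tu_2^2\big).
\]
Since $(s,t)\ge\frac14(p+p')$ componentwise, (ii) follows.
\end{proof}

\subsection{Stability of geodesics}
\begin{Proposition}[Quadratic growth of the action]\label{prop:stab}
Let $\theta$ be regular and let $(\rho,m)$ minimize $\Ac$ on $\CE(\rho_A,\rho_B)$. Then every $(\rho',m')\in\CE(\rho_A,\rho_B)$ satisfies
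\[
\|m'-m\|_{L^2}^2\le C\big(\Ac(\rho',m')-\W^2\big).
\]
In particular the minimizer is unique.
\end{Proposition}
\begin{proof}
Assume $\Ac(\rho',m')<\infty$. Let $\phi$ attain the supremum in \eqref{eq:dual} up to $\eta\in(0,1)$, and write $v=\nabla\phi$ and $B=B_{-\dot\phi,v}$. Along any solution $(\nu,n)$ of the continuity equation with finite action,
\[
\tfrac{\mathrm d}{\mathrm dt}\ip\phi\nu=\tfrac12A(\nu,n)-B(\nu,n)\le\tfrac12A(\nu,n).
\]
Apply this to a geodesic on $[0,t]$ from $\rho_A$ to the Dirac mass at $x$, and to one on $[t,1]$ from the Dirac mass at $y$ to $\rho_B$. Adding the two inequalities gives $\phi(t,x)-\phi(t,y)\le C/t+C/(1-t)+\eta$. Thus $|v(t)|\le C/(t(1-t))$.

The same identity shows that $G=B(\rho,m)+B(\rho',m')$ satisfies $\int_0^1G\dd t\le\frac12(\Ac(\rho',m')-\W^2)+2\eta$. By \eqref{eq:B} and feasibility tested with $\rho+\rho'$,
\[
A\big(\rho,m-\theta(\rho)v\big)+A\big(\rho',m'-\theta(\rho')v\big)+\ip{\theta(\rho+\rho')-\theta(\rho)-\theta(\rho')}{v^2}\le2G .
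\]
Probability densities are bounded, so $|m_e'-m_e|\le C\sqrt G+|v_e|\,|\theta_e(\rho')-\theta_e(\rho)|$. Put $u=\rho'-\rho$ and $Y=\sum_x\pi(x)|u(x)|$. Lemma~\ref{lem:mean}(i) gives, for $e=(x,y)$,
\begin{equation}\label{eq:edge}
|m_e'-m_e|\le C\sqrt G+\frac{CY}{t(1-t)},
\end{equation}
and the last term can be omitted if $u(x)u(y)\le0$.

Almost everywhere we have $\dot Y=\ip{\nabla\sgn u}{m'-m}$, and only edges with $u(x)u(y)\le0$ contribute. Hence $|\dot Y|\le C\sqrt G$. Since $Y(0)=Y(1)=0$, Hardy's inequality bounds the $L^2$ norm of $Y/(t(1-t))$ by $C\|\dot Y\|_{L^2}$. So \eqref{eq:edge} yields $\|m'-m\|_{L^2}^2\le C\int_0^1G\dd t$, and we let $\eta\to0$.
\end{proof}

\section{Discretization}\label{sec:disc}
\subsection{Galerkin discretization on graded grids}
For any sequence $(f_i)$ we write
\[
\delta f_i=f_{i+1}-f_i,\qquad \delta^2f_i=f_{i+1}-2f_i+f_{i-1},\qquad \tilde f_i=f_i+f_{i+1}.
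\]
Fix $\gamma\ge1$ and let $N\ge2$. The grid is
\[
t_i=\psi(i/N),\qquad \psi(s)=\frac{s^\gamma}{s^\gamma+(1-s)^\gamma},\qquad h_i=\delta t_i .
\]
It is symmetric under $t\mapsto1-t$, and it is uniform for $\gamma=1$. The position of the cell $I_i=[t_i,t_{i+1})$, counted from the nearer endpoint, is $k_i=\min(i+1,N-i)$. For $s\le\frac12$ one has $\psi'(s)\asymp s^{\gamma-1}$ and $|\psi^{(j)}(s)|\le Cs^{\gamma-j}$ for $j=2,3$. Therefore, with $r_i=1/k_i$,
\begin{equation}\label{eq:grid}
t_i\asymp(i/N)^\gamma,\qquad h_i\asymp k_i^{\gamma-1}N^{-\gamma},\qquad |\delta h_i|\le Cr_ih_i,\qquad |\delta^2h_i|\le Cr_i^2h_i .
\end{equation}

\begin{Definition}[Time-discrete distance]
A \emph{discrete curve} consists of $\rho_0,\dots,\rho_N\in\R^\X$ and $m_0,\dots,m_{N-1}\in\R^\Ed$ with $\delta\rho_i+h_i\dv m_i=0$. Its action is
\[
\sum_ih_iA(\mu_i,m_i),\qquad \mu_i=\tfrac12(\rho_i+\rho_{i+1}).
\]
The least action with $\rho_0=\rho_A$ and $\rho_N=\rho_B$ is $\W_N(\rho_A,\rho_B)^2$. For a minimizer, $\rho^N$ denotes the piecewise affine interpolant of $(\rho_i)$, and $m^N$ equals $m_i$ on $I_i$.
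\end{Definition}
For $\gamma=1$ this is the scheme of \cite{ERSS}. As there, finite action forces $\mu_i\in\Pc(\X)$, but the nodal values $\rho_i$ need not be nonnegative. Taking $\rho_i\equiv1$ for $0<i<N$ gives a competitor with all $\mu_i>0$. The sublevel sets of the action are compact, so minimizers exist.

\begin{Lemma}\label{lem:crude}
On any $n\ge2$ consecutive cells of total length $T$, any $\nu,\nu'\in\Pc(\X)$ can be joined by a discrete curve of action at most $C\W(\nu,\nu')^2/T$. In particular $\W_N\le C$. Moreover, $\limsup_{N\to\infty}\W_N\le\W$.
\end{Lemma}
\begin{proof}
Number the cells $I_0,\dots,I_{n-1}$. Let $(\rho,m)$ be a geodesic from $\nu$ to $\nu'$ on their union, so that $A(\rho,m)=\W(\nu,\nu')^2/T^2$. Cut the union at the midpoints of $I_1,\dots,I_{n-2}$ into intervals $J_1,\dots,J_{n-1}$, and let $J_0,J_n$ be its two endpoints. Let $\lambda_j$ be the uniform probability measure on $J_j$, and let $\chi_j$ be the distribution function of $\lambda_j-\lambda_{j+1}$. Then $0\le\chi_j\le1$, and $\chi_j$ is supported in $K_j=J_j\cup J_{j+1}\supset I_j$, which has length at most $Ch_j$.

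The values $\rho_j=\int\rho\dd\lambda_j$ and $m_j=h_j^{-1}\int\chi_jm\dd t$ form a discrete curve with $\mu_j\ge ch_j^{-1}\int_{K_j}\rho\dd t$. Concavity of $\theta$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:crude}
\frac{m_{j,e}^2}{\theta_e(\mu_j)}\le\frac C{h_j}\int_{K_j}\frac{m_e^2}{\theta_e(\rho)}\dd t ,
\end{equation}
and summation proves the first claim.

For the last claim use the whole grid, and note that the right side of \eqref{eq:crude} is bounded. Let $t\in(0,1)$ be a Lebesgue point of $m_e$ and of $m_e^2/\theta_e(\rho)$, and choose $j=j(N)$ with $t\in I_j$. If $\theta_e(\rho(t))>0$, the left side of \eqref{eq:crude} tends to $m_e(t)^2/\theta_e(\rho(t))$, because $h_j^{-1}\int\chi_j\dd t\to1$. Otherwise this quotient is zero and the right side tends to zero. Dominated convergence concludes the proof.
\end{proof}

\subsection{Optimality conditions}
From now on $(\rho_i,m_i)$ is a discrete minimizer, and
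\[
\theta_i=\theta(\mu_i),\qquad E_i=A(\mu_i,m_i),\qquad p_i=h_im_i,\qquad \sigma_i=-\dv m_i .
\]
Note that $\delta\mu_i=-\frac12\dv\tilde p_i=\frac12(h_i\sigma_i+h_{i+1}\sigma_{i+1})$. By subadditivity,
\[
A\big((1-s)\mu_i+s\mu_{i+1},\tfrac12\tilde p_i\big)\le\frac{h_i^2E_i}{4(1-s)}+\frac{h_{i+1}^2E_{i+1}}{4s},\qquad
A\big((1-s)\rho_A+s\mu_0,\tfrac12p_0\big)\le\frac{h_0^2E_0}{4s}.
\]
Traverse these segments with $s=3t^2-2t^3$, for which $\dot s^2\le Cs(1-s)$. The triangle inequality then gives
\begin{equation}\label{eq:chain}
\W(\rho_A,\nu)\le C\sum_{i\le n}h_i\sqrt{E_i}\qquad\text{for all $\nu$ on the segment }[\mu_{n-1},\mu_n].
\end{equation}

\begin{Lemma}[Discrete potentials]\label{lem:opt}
There are $\varphi_0,\dots,\varphi_N\in\R^\X$ such that $a_i=-\delta\varphi_i/h_i$ and $v_i=\frac12\nabla\tilde\varphi_i$ have the following properties.
\begin{enumerate}
\item[(i)] The pair $(a_i,v_i)$ is feasible, $a_i\ge0$, $m_i=\theta_iv_i$ and $\ip{a_i}{\mu_i}=\frac12E_i$.
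\item[(ii)] One has $a_i(x)\mu_i(x)\le C\sum_{e\ni x}\theta_{i,e}v_{i,e}^2$ and, for $0<i<N-1$,
\[
v_{i,e}^2\,\delta^2\theta_{i,e}\le C\sum_{x\in e}a_i(x)|\delta^2\mu_i(x)| .
\]
\item[(iii)] For $n\ge2$ and $\nu\in\Pc(\X)$,
\[
\ip{\varphi_n}{\rho_n}-\ip{\varphi_0}{\rho_A}=\frac12\sum_{i<n}h_iE_i,\qquad
\ip{\varphi_n}{\nu}-\ip{\varphi_0}{\rho_A}\le\frac{C\W(\rho_A,\nu)^2}{t_n}.
\]
\item[(iv)] If $k_i\ge3$, then $|v_i|\le C(N/k_i)^\gamma$, that is, $h_i|v_i|\le C/k_i$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The constraints are affine, and the convex objective is finite near a competitor with all $\mu_i>0$. Hence there are Lagrange multipliers $\phi_i$ and subgradients $(-a_i,v_i)$ of $\frac12A$ at $(\mu_i,m_i)$ with
\[
v_i=\nabla\phi_i,\qquad \delta\phi_i=-\tfrac12(h_ia_i+h_{i+1}a_{i+1}).
\]
The definitions $\varphi_i=\phi_i+\frac12h_ia_i$ and $\varphi_{i+1}=\phi_i-\frac12h_ia_i$ are thus consistent. By homogeneity, the subgradient property means that $B_i:=B_{a_i,v_i}$ is nonnegative and vanishes at $(\mu_i,m_i)$. Together with the identity \eqref{eq:B}, this gives (i).

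By (i), the vector $(\pi(x)a_i(x))_x$ is a Euclidean supergradient at $\mu_i$ of $\sum_e\frac12w_ev_{i,e}^2\theta_e(\cdot)$. Here the summand for $e$ is set to $-\infty$ if its argument is negative at an end of $e$. The sum rule gives $\pi(x)a_i(x)=\sum_{e\ni x}\zeta_e(x)$, where
\[
\tfrac12w_ev_{i,e}^2\big(\theta_e(\mu)-\theta_{i,e}\big)\le\sum_{x\in e}\zeta_e(x)\big(\mu(x)-\mu_i(x)\big)\qquad\text{for all }\mu\ge0 .
\]
Monotonicity of $\theta$ implies $\zeta_e\ge0$. The choice $\mu=0$ gives the first part of (ii). Adding the inequalities for $\mu=\mu_{i-1}$ and $\mu=\mu_{i+1}$ gives the second.

Any discrete curve $(\rho_i',m_i')$ satisfies
\[
\ip{\varphi_{i+1}}{\rho_{i+1}'}-\ip{\varphi_i}{\rho_i'}=h_i\big(\ip{v_i}{m_i'}-\ip{a_i}{\mu_i'}\big)\le\tfrac12h_iA(\mu_i',m_i'),
\]
with equality for the minimizer. With Lemma~\ref{lem:crude} this proves (iii). For $2\le n\le N-2$, taking Dirac masses at time $t_n$ gives
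\[
\varphi_n(x)-\ip{\varphi_0}{\rho_A}\le\frac C{t_n},\qquad \ip{\varphi_N}{\rho_B}-\varphi_n(y)\le\frac C{1-t_n}.
\]
We add these and use $\ip{\varphi_N}{\rho_B}-\ip{\varphi_0}{\rho_A}=\frac12\W_N^2\ge0$ to obtain (iv).
\end{proof}

\section{A priori bounds}\label{sec:apriori}
\subsection{Comparison of neighbouring time steps}
With $\lambda_i=h_{i+1}/h_i$ define the nonnegative quantities
\[
B_i^+=B_i(\mu_{i+1},\lambda_im_{i+1}),\qquad B_i^-=B_{i+1}(\mu_i,m_i/\lambda_i),\qquad D_i=B_i^++B_i^-+k_i^{-2}\tilde E_i .
\]
By \eqref{eq:B}, $2B_i^+\ge\ip{\theta_{i+1}}{(\lambda_iv_{i+1}-v_i)^2}$ and $2B_i^-\ge\ip{\theta_i}{(v_i/\lambda_i-v_{i+1})^2}$. We combine this with $|\lambda_i^{\pm1}-1|\le C/k_i$. We also bound the bracket in \eqref{eq:B} from below, by testing the feasibility of $(a_i,v_i)$ with $\tilde\mu_i$ and using Lemma~\ref{lem:opt}(i). On each edge the two steps give
\begin{equation}\label{eq:D}
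\tilde\theta_i(\delta v_i)^2\le CD_i,\qquad v_i^2\big(\theta(\tilde\mu_i)-\tilde\theta_i\big)\le CD_i .
\end{equation}
Put $b_i=h_ia_i+h_{i+1}a_{i+1}\ge0$, so that $\nabla b_i=-2\delta v_i$. The next lemma passes from the gradient of $b_i$ to $b_i$ itself, however degenerate the weights are.

\begin{Lemma}\label{lem:graph}
There is an integer $k_0\ge4$, independent of $N$ and of the data, such that $\tilde\theta_{i,e}\,b_i(x)^2\le CD_i$ whenever $k_i\ge k_0$ and $x\in e$.
\end{Lemma}
\begin{proof}
Assume $\tilde\theta_{i,e}>0$. Starting from $e$, move to an adjacent edge with strictly larger $\tilde\theta_i$ for as long as this is possible. After fewer than $|\Ed|$ steps we reach an edge $e_*$ whose value $T=\tilde\theta_{i,e_*}$ is at least that of every adjacent edge.

Since $\theta(s,t)\le\max(s,t)$, one of $\mu_i(y),\mu_{i+1}(y)$ is at least $T/2$ for some $y\in e_*$. By Lemma~\ref{lem:opt}(i) and (iv), $|\delta\mu_i(y)|\le CT/k_i$, which is at most $T/4$ if $k_0$ is large. So both values are at least $T/4$. For $j=i,i+1$, Lemma~\ref{lem:opt}(ii) now gives $a_j(y)\le C\min(|v_j|^2,E_j/T)$. Therefore
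\[
Tb_i(y)^2\le C\sum_{j=i,i+1}h_j^2|v_j|^2E_j\le Ck_i^{-2}\tilde E_i\le CD_i .
\]
Finally $b_i(x)\le b_i(y)+2\sum_{e'}|\delta v_{i,e'}|$, where $e'$ runs over the visited edges. All of them satisfy $\tilde\theta_{i,e'}\ge\tilde\theta_{i,e}$, so \eqref{eq:D} completes the proof.
\end{proof}

\begin{Proposition}[Bound for the kinetic energy]\label{prop:energy}
One has $E_i\le C$ for all $i$. Moreover, $|\delta E_i|\le CD_i$ if $k_i\ge k_0$, and $\sum_{k_i\ge2k}D_i\le C/k$ for all integers $k\ge k_0$.
\end{Proposition}
\begin{proof}
\emph{Two identities.} Put $q_i=-h_i\ip{a_i}{\sigma_i}$. We drop the index $i$ and mark the index $i+1$ by a prime. The formulas for $\delta v_i$ and $\delta\mu_i$ give
\begin{align*}
\ip v{m'}&=E'-\tfrac12q'+\tfrac h2\ip a{\sigma'},& \ip a{\mu'}&=\tfrac12E-\tfrac12q+\tfrac{h'}2\ip a{\sigma'},\\
\ip{v'}m&=E+\tfrac12q-\tfrac{h'}2\ip{a'}\sigma,& \ip{a'}\mu&=\tfrac12E'+\tfrac12q'-\tfrac h2\ip{a'}\sigma .
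\end{align*}
Because $\lambda=h'/h$, the mixed terms cancel in $B^\pm$:
\begin{equation}\label{eq:id}
\begin{aligned}
2B^+&=(\lambda-1)^2E'+E-E'+\lambda q'-q,\\
2B^-&=(\lambda^{-1}-1)^2E+E'-E+q'-q/\lambda .
\end{aligned}
\end{equation}
Subtracting $\lambda$ times the second line from the first shows $|\delta E_i|\le CD_i$.

\medskip
\emph{A Caccioppoli inequality.} Let $k_i\ge k_0$. For $j=i,i+1$ we have $q_j=-\ip{\nabla(h_ja_j)}{m_j}$ and $0\le h_ja_j\le b_i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:graph} give
\begin{equation}\label{eq:q}
|q_i|+|q_{i+1}|\le C(\tilde E_iD_i)^{1/2}.
\end{equation}
Adding the two lines of \eqref{eq:id} yields $D_i\le\delta q_i+Ck_i^{-1}(|q_i|+|q_{i+1}|)+Ck_i^{-2}\tilde E_i$. By \eqref{eq:q} and Young's inequality,
\[
D_i\le2\delta q_i+Ck_i^{-2}\tilde E_i .
\]
Let $k\ge k_0$ and $\chi_i=\min\{1,(k_i/k-1)_+\}$. Multiply by $\chi_i^2$ and sum by parts. In each term $(\chi_{j-1}^2-\chi_j^2)q_j$, apply \eqref{eq:q} with the index $i\in\{j-1,j\}$ for which $\chi_i$ is larger. This gives
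\[
\sum_i\chi_i^2D_i\le\frac Ck\sum_{k<k_i\le2k}\chi_i(\tilde E_iD_i)^{1/2}+C\sum_{k_i>k}k_i^{-2}\tilde E_i .
\]
After another application of Young's inequality,
\begin{equation}\label{eq:cacc}
\sum_{k_i\ge2k}D_i\le C\sum_{k_i\ge k}k_i^{-2}E_i .
\end{equation}
It therefore only remains to bound $E_i$.

\medskip
\emph{Absorption.} Let $k\ge k_0$ and $L\ge4$ be integers, to be fixed independently of $N$ and of the data. We may assume that $N$ is large in terms of $k$ and $L$, since otherwise $E_i\le\W_N^2/h_i\le C$.

Put $M=\max\{E_i:k_i\ge2k\}$. The cells with $k_i\ge2k$ have total length at least $\frac12$, so on one of them $E_i\le2\W_N^2\le C$. Summing $|\delta E_i|$ and using \eqref{eq:cacc}, we get
\begin{equation}\label{eq:M}
M\le C+\frac{CM}k+\frac C{k^2}\sum_{k\le k_i<2k}E_i .
\end{equation}
Let $n=Lk$ and $S=\sum_{i<n}h_iE_i$. By \eqref{eq:q}, and \eqref{eq:cacc} with $2k$ in place of $k$, we have $|q_n|\le CM$. Hence
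\[
\ip{\varphi_n}{\mu_n-\rho_n}=\tfrac12h_n\big(E_n-\tfrac12q_n\big)\ge-Ct_nM .
\]
Splitting the sum in \eqref{eq:chain} at $i=2k$ gives $\W(\rho_A,\mu_n)\le C\sqrt{t_{2k}S}+Ct_n\sqrt M$. Lemma~\ref{lem:opt}(iii) with $\nu=\mu_n$ now yields
\[
S\le C\frac{t_{2k}}{t_n}S+Ct_nM\le CL^{-\gamma}S+Ct_nM,
\]
with $C$ independent of $k$ and $L$. Fix $L$ so large that the first term is absorbed. Then $S\le C(k/N)^\gamma M$. The same holds at the other endpoint by time reversal, so \eqref{eq:grid} gives $\sum_{k\le k_i<2k}E_i\le CkM$. Now \eqref{eq:M} reads $M\le C+CM/k$, and we fix $k$ so large that $M\le C$ follows. For $k_i<2k$, the bound on $S$ and $h_i\ge cN^{-\gamma}$ give $E_i\le C$ as well.
\end{proof}

\subsection{Increments of momentum and mobility}
Proposition~\ref{prop:energy} controls the increments of the velocities. For the mobilities, Lemma~\ref{lem:opt}(ii) provides only an upper bound on second differences. Nonnegativity turns this into a bound on first differences.

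For $R:\mathbb Z\to[0,\infty)$ let $(\M R)_i=\sup_{l\ge0}\frac1{2l+1}\sum_{|j-i|\le l}R_j$. We will use the Hardy--Littlewood inequalities
\[
\#\{\M R>s\}\le C\|R\|_{\ell^1}/s,\qquad \|\M R\|_{\ell^2}\le C\|R\|_{\ell^2}.
\]

\begin{Lemma}[Discrete Glaeser inequality]\label{lem:glaeser}
Let $n\ge1$, $f_j\ge0$, $R_j\ge0$ and $F_j\in\R$. Assume that
\begin{align*}
|f_{j+1}^2-f_j^2-F_j|&\le(f_j+f_{j+1})\sqrt{R_j}&&\text{for }|j|\le n,\\
F_j-F_{j-1}&\le R_{j-1}+R_j&&\text{for }-n<j\le n .
\end{align*}
Then $(f_1-f_0)^2\le C(\M R)_0+Cn^{-2}\max(f_0,f_1)^2$ with an absolute constant $C$.
\end{Lemma}
\begin{proof}
The hypotheses are invariant under $(f_j,F_j,R_j)\mapsto(f_{1-j},-F_{-j},R_{-j})$. So we may assume $d=f_0-f_1>0$. Let $l=\lceil4f_0/d\rceil\le5f_0/d$. If $l>n$, then $d\le5f_0/n$ and we are done.

Suppose that $l\le n$ and $2(\M R)_0\le\eta^2d^2$ with $\eta=\frac1{20}$. Then
\[
\sqrt{R_0}\le\eta d,\qquad \sum_{j=0}^{l-1}R_j\le\eta^2d^2l,\qquad \sum_{j=0}^{l-1}\sqrt{R_j}\le\eta dl\le5\eta f_0 .
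\]
Hence $F_0\le-(1-\eta)df_0$, and $F_j\le F_0+10\eta^2df_0\le-\frac12df_0$ for $0\le j<l$. In particular $f_{j+1}\le f_j+\sqrt{R_j}$ for these $j$, so $f_j\le2f_0$ for $0\le j\le l$. Summing the first hypothesis gives
\[
f_l^2\le f_0^2-\tfrac12ldf_0+4\eta ldf_0\le f_0^2-\tfrac65f_0^2<0,
\]
a contradiction. Thus $d^2\le2\eta^{-2}(\M R)_0$.
\end{proof}

Define the edge functions $f_i=\sqrt{\theta_i}\,|v_i|$ and $\xi_i=\delta\theta_i/\tilde\theta_i\in[-1,1]$. The discretization error will be expressed through
\[
Z_i=(\delta E_i)^2+\sum_e\Big[\frac{(\delta m_{i,e})^2}{\tilde\theta_{i,e}}+(f_{i,e}^2+f_{i+1,e}^2)\,\xi_{i,e}^2\Big],\qquad 0\le i\le N-2,
\]
with $Z_{N-1}=0$. By Proposition~\ref{prop:energy}, $f_i$, $m_i$ and $Z_i$ are bounded.

\begin{Proposition}[Regularity of discrete geodesics]\label{prop:reg}
For every power of two $k$ with $1\le k\le N$,
\[
\sum_{k\le k_i<2k}Z_i\le C\,\frac{\ell_k^2}k,\qquad \ell_k=\log(2k).
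\]
If $\theta$ is regular, the same holds with $\ell_k=\log(2N/k)$.
\end{Proposition}
\begin{proof}
Fix a power of two $k_1\ge4k_0$. For $k<k_1$ the claim follows from $Z_i\le C$. For $k_i\ge k_0$ put $X_i=|\delta f_i|^2\le C$ and $U_i=X_i+D_i$.

\medskip
\emph{Reduction to $U_i$.} On each edge, with primes as before,
\[
\delta f=|v|\big(\sqrt{\theta'}-\sqrt\theta\big)+\sqrt{\theta'}\big(|v'|-|v|\big)=|v'|\big(\sqrt{\theta'}-\sqrt\theta\big)+\sqrt\theta\big(|v'|-|v|\big).
\]
With \eqref{eq:D} and $(\delta\theta)^2\le2\tilde\theta(\sqrt{\theta'}-\sqrt\theta)^2$ this gives
\begin{equation}\label{eq:XU}
(v_i^2+v_{i+1}^2)(\delta\theta_i)^2\le C\tilde\theta_iU_i,\qquad
X_i\le CD_i+C\sum_ev_{i,e}^2\big(\sqrt{\theta_{i+1,e}}-\sqrt{\theta_{i,e}}\big)^2 .
\end{equation}
Since $\delta m=\theta'\delta v+v\,\delta\theta$ and $(\delta E_i)^2\le CD_i$, it follows that $Z_i\le CU_i$.

\medskip
\emph{Second differences.} On each edge, $|\delta p_j|\le h_j|\delta m_j|+|\delta h_j||m_{j+1}|\le Ch_j(\tilde\theta_jU_j)^{1/2}$. As $\delta^2\mu_i=-\frac12\dv(\delta p_{i-1}+\delta p_i)$, we obtain, for $k_{i-1},k_i\ge k_0$,
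\begin{equation}\label{eq:d2mu}
|\delta^2\mu_i(x)|\le Ch_i\sum_{j=i-1,i}\ \sum_{e\ni x}(\tilde\theta_{j,e}U_j)^{1/2}.
\end{equation}
For both values of $j$ we have $h_ia_i\le b_j$. So Lemma~\ref{lem:opt}(ii) and Lemma~\ref{lem:graph} give
\begin{equation}\label{eq:d2theta}
v_i^2\,\delta^2\theta_i\le C\sum_{j=i-1,i}(D_jU_j)^{1/2}.
\end{equation}
On a fixed edge put $F_j=v_jv_{j+1}\delta\theta_j$. Then
\begin{align*}
f_{j+1}^2-f_j^2-F_j&=(m_j+m_{j+1})\,\delta v_j,\\
F_j-F_{j-1}&=v_j^2\,\delta^2\theta_j+v_j\,\delta v_j\,\delta\theta_j+v_j\,\delta v_{j-1}\,\delta\theta_{j-1}.
\end{align*}
Note that $|m_j+m_{j+1}|\le(f_j+f_{j+1})\tilde\theta_j^{1/2}$ and $D_j\le U_j$. By \eqref{eq:D}, \eqref{eq:XU} and \eqref{eq:d2theta}, the hypotheses of Lemma~\ref{lem:glaeser} hold with $R_j=C(D_jU_j)^{1/2}$ on any range of indices with $k_j\ge k_0$.

\medskip
\emph{A weak type estimate.} Let $\Lambda_k=\{i:k\le k_i<2k\}$ and $\Lambda_k^*=\Lambda_{k/2}\cup\Lambda_k\cup\Lambda_{2k}$. Denote the sums of $U_i$ over these sets by $\Sigma_k$ and $\Sigma_k^*$. Let $k\ge k_1$, and set $R$ and $U$ to zero outside $\Lambda_k^*$. Proposition~\ref{prop:energy} gives $\sum_{\Lambda_k^*}D_i\le C/k$, hence $\|R\|_{\ell^1}\le C(\Sigma_k^*/k)^{1/2}$.

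For $i\in\Lambda_k$ the window $|j-i|\le k/2$ lies in $\Lambda_k^*$. Lemma~\ref{lem:glaeser}, centred at $i$, gives $X_i\le C(\M R)_i+Ck^{-2}$. Therefore
\[
\#\{i\in\Lambda_k:X_i>s\}\le Cs^{-1}(\Sigma_k^*/k)^{1/2}\qquad\text{for }s\ge Ck^{-2}.
\]
We integrate in $s$ and use $\#\Lambda_k\le2k$ for small $s$. For any $s_1\ge k^{-2}$ this yields
\begin{equation}\label{eq:weak}
\sum_{i\in\Lambda_k}\min(X_i,s_1)\le\frac Ck+C\log(2k^2s_1)\Big(\frac{\Sigma_k^*}k\Big)^{1/2}.
\end{equation}
We claim that for every $\eta\in(0,1)$,
\begin{equation}\label{eq:block}
\Sigma_k\le C_\eta\,\ell_k^2/k+C\eta\,\Sigma_k^*,
\end{equation}
with $C$ independent of $\eta$. For $\ell_k=\log(2k)$, take for $s_1$ a constant bounding $X_i$ and apply Young's inequality in \eqref{eq:weak}.

\medskip
\emph{Regular means.} Put $V=(N/k)^\gamma$, so that $|v_i|\le CV$ and $h_iV\le C/k$ on $\Lambda_k$. By \eqref{eq:XU}, Lemma~\ref{lem:mean}(ii) and \eqref{eq:D},
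\[
X_i\le CD_i+CV^2\sum_x\big(\sqrt{\mu_{i+1}(x)}-\sqrt{\mu_i(x)}\big)^2 .
\]
By \eqref{eq:d2mu}, Lemma~\ref{lem:glaeser} also applies with $\sqrt{\mu_j(x)}$, $\delta\mu_j(x)$ and $Ch_i\sqrt{U_j}$ in place of $f_j$, $F_j$ and $R_j$. Hence, for $i\in\Lambda_k$,
\[
X_i\le CD_i+C\frac Vk(\M\sqrt U)_i+C\frac{V^2}{k^2}\le CD_i+\eta(\M\sqrt U)_i^2+s_1,\qquad s_1=\frac{CV^2}{\eta k^2}.
\]
The $\ell^2$ bound for $\M$ gives $\sum_{\Lambda_k}(X_i-s_1)_+\le C/k+C\eta\Sigma_k^*$. For this $s_1$ we have $\log(2k^2s_1)\le C_\eta\log(2N/k)$. Adding \eqref{eq:weak} proves \eqref{eq:block} with $\ell_k=\log(2N/k)$.

\medskip
\emph{Conclusion.} Let $P$ be the maximum of $k\Sigma_k/\ell_k^2$ over the powers of two in $[k_1/2,N]$. The term with $k=k_1/2$ is bounded by Proposition~\ref{prop:energy}. The weights $k/\ell_k^2$ of neighbouring blocks are comparable, and $\Lambda_k$ is empty for $k>N$. So \eqref{eq:block} implies $P\le C_\eta+C\eta P$. Choosing $\eta$ small gives $P\le C$.
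\end{proof}

\section{Error estimates}\label{sec:error}
We distinguish two settings.
\begin{itemize}
\item[(G)] The data are arbitrary and $\gamma\ge1$. We keep $r_i=1/k_i$ and put $\beta=h_0$.
\item[(P)] The grid is uniform and $\rho_A,\rho_B\ge\kappa>0$. We put $r_i=0$, which is consistent with \eqref{eq:grid}, and $\beta=N^{-2}$. Constants may depend on $\kappa$.
\end{itemize}
Define
\begin{equation}\label{eq:eps}
\varepsilon_N=\begin{cases}
N^{-2}&\text{in (P), or in (G) with $\gamma>2$, if $\theta$ is regular},\\
N^{-2}\log^2N&\text{in (P), or in (G) with $\gamma>2$, for any other $\theta$},\\
N^{-2}\log^3N&\text{in (G) with }\gamma=2,\\
N^{-\gamma}&\text{in (G) with }1\le\gamma<2 .
\end{cases}
\end{equation}
All errors to be estimated are bounded, so in the next three lemmas we assume that $N$ is larger than a suitable constant.

\begin{Lemma}\label{lem:sum}
One has $\beta+\sum_ih_i(Z_i+r_i^2)\le C\varepsilon_N$. In setting (P), moreover, $A(\nu,m_0)\le E_0+C/N$ for $\nu\in[\rho_A,\mu_0]$, and likewise at the other endpoint.
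\end{Lemma}
\begin{proof}
In (G), Proposition~\ref{prop:reg} and \eqref{eq:grid} bound the left side by $CN^{-\gamma}\sum_kk^{\gamma-2}\ell_k^2$, where $k\le N$ runs over the powers of two. This gives the stated rates. In particular, for regular $\theta$ and $\gamma>2$ the bound is
\[
CN^{-2}\sum_k(k/N)^{\gamma-2}\log^2(2N/k)\le CN^{-2}.
\]
In (P), the bound $|m_i|\le C$ implies $\mu_i\ge\kappa/2$ for $k_i\le2cN$, with some $c>0$. For these $i$, both $v_i$ and $a_i$ are bounded by Lemma~\ref{lem:opt}(i). Hence $|\delta v_i|+|\delta\mu_i|\le C/N$ for $k_i\le cN$. Since $\theta$ is smooth and positive on $(0,\infty)^2$, we get $Z_i\le CN^{-2}$ there, as well as the last claim. The remaining indices lie in a bounded number of blocks with $k\asymp N$, to which Proposition~\ref{prop:reg} applies.
\end{proof}

We record two consequences of the definition of $Z_i$. On each edge $\tilde p_i^2/\tilde\theta_i\le h_i^2f_i^2+h_{i+1}^2f_{i+1}^2$, and
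\[
\frac{h^2E+h'^2E'}{h+h'}=\frac{hE+h'E'}2+\frac{(h'-h)(h'E'-hE)}{2(h+h')}.
\]
Using \eqref{eq:grid} and $E_i\le C$, we find, for any fixed $C_0$,
\begin{align}
\frac1{\tilde h_i}\sum_ew_e\frac{\tilde p_{i,e}^2}{\tilde\theta_{i,e}}\big(1+C_0\xi_{i,e}^2+C_0r_i^2\big)&\le\frac{h_iE_i+h_{i+1}E_{i+1}}2+Ch_i(Z_i+r_i^2),\label{eq:pair1}\\
\sum_ew_e\frac{(\delta p_{i,e})^2}{\tilde\theta_{i,e}}&\le Ch_i^2(Z_i+r_i^2).\label{eq:pair2}
\end{align}
The pair $(\rho^N,m^N)$ may have infinite continuous action. We replace it by a quadratic spline whose control points are the nonnegative averages $\mu_i$.

\begin{Lemma}[Reconstruction]\label{lem:rec}
There is $(\check\rho,\check m)\in\CE(\rho_A,\rho_B)$ with
\[
\Ac(\check\rho,\check m)\le\W_N^2+C\varepsilon_N,\qquad \|\check m-m^N\|_{L^2}^2\le C\varepsilon_N .
\]
\end{Lemma}
\begin{proof}
Put $\mu_{-1}=2\rho_A-\mu_0$ and $p_{-1}=p_0$, and define $\mu_N,p_N$ in the same way. On $I_i$, with $s=(t-t_i)/h_i$, let
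\begin{align*}
\check\rho&=s\Big[\big(1-\tfrac s2\big)\mu_i+\tfrac s2\mu_{i+1}\Big]+(1-s)\Big[\tfrac{1+s}2\mu_i+\tfrac{1-s}2\mu_{i-1}\Big],\\
\check m&=\tfrac12\dot s\,\big(s\tilde p_i+(1-s)\tilde p_{i-1}\big).
\end{align*}
The curve $\check\rho$ is continuous, joins $\rho_A$ to $\rho_B$, and has $\partial_s\check\rho=s\,\delta\mu_i+(1-s)\,\delta\mu_{i-1}$. So the continuity equation holds. For $i=0$ the second bracket equals $s\mu_0+(1-s)\rho_A$, and similarly at the other end. Thus all brackets are nonnegative.

By convexity the action on each cell is at most the sum of two terms, one for each bracket. For $0\le i\le N-2$, collect the two terms containing $\tilde p_i$, which come from $I_i$ and $I_{i+1}$. By concavity of $\theta$ their sum is at most
\[
\sum_ew_e\frac{\tilde p_{i,e}^2}{2\tilde\theta_{i,e}}\Big[\frac{g(\xi_{i,e})}{h_i}+\frac{g(-\xi_{i,e})}{h_{i+1}}\Big],\qquad g(\xi)=\int_0^1\frac{s\dd s}{1-(1-s)\xi}.
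\]
For $|\xi|\le1$ the denominator in $g$ is at least $s$. So the integrand is at most $s+s(1-s)\xi+(1-s)^2\xi^2$, and $g(\xi)\le\frac12+\frac\xi6+\frac{\xi^2}3$. By \eqref{eq:grid} the square bracket is at most $2\tilde h_i^{-1}(1+C\xi_{i,e}^2+Cr_i^2)$. By \eqref{eq:pair1} and Lemma~\ref{lem:sum}, the collected terms add up to at most
\[
\W_N^2-\tfrac12h_0E_0-\tfrac12h_{N-1}E_{N-1}+C\varepsilon_N .
\]

One term remains at each end. At $t=0$ it is $h_0\int_0^1(1-s)A(s\mu_0+(1-s)\rho_A,m_0)\dd s$. In (P) this is at most $\frac12h_0E_0+C\beta$, by Lemma~\ref{lem:sum}. In (G) we change the parametrization of $I_0$ to $s=(t/h_0)^2$, a device also used in \cite[Proposition~3.3]{ERSS}. Subadditivity then gives $A(\check\rho,\check m)\le C\dot s^2h_0^2/s\le C$ on $I_0$, so the whole cell costs at most $C\beta$. The last cell is treated symmetrically. This proves the first estimate.

On cells with the affine parametrization,
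\[
\check m-m_i=\frac{s\,\delta p_i-(1-s)\,\delta p_{i-1}}{2h_i}.
\]
On the two modified cells $\check m$ and $m^N$ are bounded. The second estimate thus follows from \eqref{eq:pair2} and Lemma~\ref{lem:sum}.
\end{proof}

\begin{Lemma}[Coarsening]\label{lem:coarse}
One has $\W_N^2\le\W_{2N}^2+C\varepsilon_{2N}$.
\end{Lemma}
\begin{proof}
In this proof $h_i,\mu_i,p_i$ and the derived quantities refer to a minimizer with $2N$ cells. The coarse cells have lengths $H_j=h_{2j}+h_{2j+1}$. Extend $\mu_i$ and $p_i$ beyond the ends as in the previous proof, and put
\[
\nu_j=\tfrac12(\mu_{2j-1}+\mu_{2j}),\qquad P_j^\pm=\tfrac12\tilde p_{2j-1}\pm\tfrac14\delta p_{2j-1}\qquad(0\le j\le N).
\]
Then $\nu_0=\rho_A$, $\nu_N=\rho_B$ and
\[
\delta\nu_j=-\tfrac14\dv\big(p_{2j-1}+3p_{2j}+3p_{2j+1}+p_{2j+2}\big)=-\dv\big(P_j^++P_{j+1}^-\big).
\]
This defines a discrete curve on the coarse grid, with momenta $(P_j^++P_{j+1}^-)/H_j$. By subadditivity its $j$-th cell costs at most
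\[
\frac2{H_j}\Big(A(\nu_j,P_j^+)+A(\nu_{j+1},P_{j+1}^-)\Big).
\]

Let $0<j<N$ and $i=2j-1$. By \eqref{eq:grid},
\[
|H_j-H_{j-1}|\le Cr_ih_i,\qquad |H_{j-1}+H_j-2\tilde h_i|=|\delta^2h_i+\delta^2h_{i+1}|\le Cr_i^2h_i .
\]
Hence $H_{j-1}^{-1}+H_j^{-1}\le2\tilde h_i^{-1}(1+Cr_i^2)$. Since $\theta(\nu_j)\ge\frac12\tilde\theta_i$, the two terms containing $\nu_j$ add up to at most
\[
\sum_e\frac{w_e}{\tilde\theta_{i,e}}\Big[\frac{(\tilde p_{i,e}+\frac12\delta p_{i,e})^2}{H_j}+\frac{(\tilde p_{i,e}-\frac12\delta p_{i,e})^2}{H_{j-1}}\Big]
\le\frac2{\tilde h_i}\sum_e\frac{w_e}{\tilde\theta_{i,e}}\Big[(1+Cr_i^2)\tilde p_{i,e}^2+C(\delta p_{i,e})^2\Big].
\]
By \eqref{eq:pair1} and \eqref{eq:pair2}, this is at most $h_iE_i+h_{i+1}E_{i+1}+Ch_i(Z_i+r_i^2)$.

In (P) the term containing $\nu_0$ is $h_0A(\rho_A,m_0)\le h_0E_0+C\beta$. In (G) we replace the curve on the first two coarse cells by the one from Lemma~\ref{lem:crude} joining $\rho_A$ to $\nu_2$. By \eqref{eq:chain}, $\W(\rho_A,\nu_2)\le Ch_0$, so this piece costs at most $C\beta$. The other end is treated in the same way. Summing all terms and applying Lemma~\ref{lem:sum} proves the claim.
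\end{proof}

\begin{Theorem}[Orders of convergence]\label{thm:main}
Assume that $\gamma>2$ and $\rho_A,\rho_B\in\Pc(\X)$ are arbitrary, or that $\gamma=1$ and $\rho_A,\rho_B\ge\kappa>0$. Let $N\ge2$.
\begin{enumerate}
\item[(i)] Let $\theta$ be regular, for instance the logarithmic, geometric or harmonic mean, and let $(\rho,m)$ be the geodesic from $\rho_A$ to $\rho_B$. Then every discrete minimizer satisfies
\[
|\W_N^2-\W^2|\le CN^{-2},\qquad \|\rho^N-\rho\|_{H^1}+\|m^N-m\|_{L^2}\le CN^{-1}.
\]
\item[(ii)] For every admissible mean, $|\W_N^2-\W^2|\le CN^{-2}\log^2N$.
\end{enumerate}
More generally, in all cases of \eqref{eq:eps} the error of the squared distance is at most $C\varepsilon_N$, and for regular $\theta$ the error in $H^1\times L^2$ is at most $C\sqrt{\varepsilon_N}$. The constants depend only on $(\X,Q)$, $\theta$, $\gamma$ and, in setting (P), on $\kappa$.
\end{Theorem}
\begin{proof}
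We may assume that $N$ is large. Lemma~\ref{lem:rec} gives $\W^2\le\W_N^2+C\varepsilon_N$. Iterating Lemma~\ref{lem:coarse} and using Lemma~\ref{lem:crude}, we get
\[
\W_N^2\le\limsup_{n\to\infty}\W_{2^nN}^2+C\sum_{n\ge1}\varepsilon_{2^nN}\le\W^2+C\varepsilon_N .
\]
This proves the estimate for the distance. It also shows that $\Ac(\check\rho,\check m)\le\W^2+C\varepsilon_N$. For regular $\theta$, Proposition~\ref{prop:stab} yields $\|\check m-m\|_{L^2}^2\le C\varepsilon_N$, and Lemma~\ref{lem:rec} then gives $\|m^N-m\|_{L^2}^2\le C\varepsilon_N$. Finally, $\rho^N-\rho$ vanishes at $t=0$ and has derivative $-\dv(m^N-m)$, which gives the $H^1$ bound.
\end{proof}

\section{Optimality on the graph with two nodes}\label{sec:two}
Let $\X$ have two points with both rates equal to $1$, and write $\rho=(1-u,1+u)$. Then $|m|=|\dot u|$ and
\[
A(\rho,m)=\omega(u)^2\dot u^2,\qquad \omega(u)=\big(2\theta(1-u,1+u)\big)^{-1/2}.
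\]
For $u(0)<u(1)$ the geodesic solves $\omega(u)\dot u=\W$; see \cite{Ma}. The function $\omega$ is smooth and convex on $(-1,1)$ and blows up at $\pm1$. So there is a compact interval $J\subset(-1,1)$ of positive length on which $\omega''>0$ and $\omega'\ne0$.

\begin{Proposition}
Let $J\subset[u(0),u(1)]$ and $\gamma\ge1$. There is $c>0$, which may depend on the data, such that for large $N$
\[
\W^2-\W_N^2\ge cN^{-2},\qquad \|m^N-m\|_{L^2}\ge cN^{-1}.
\]
If $u(0)=-1$, then in addition $\W^2-\W_N^2\ge cN^{-\gamma}$ for the geometric mean, and $\W^2-\W_N^2\ge cN^{-\gamma}/\log N$ for the logarithmic mean.
\end{Proposition}
\begin{proof}
Put $u_i=u(t_i)$, and let $d_i=\int_{u_i}^{u_{i+1}}\omega-\delta u_i\,\omega(\frac12\tilde u_i)$ be the error of the midpoint rule. The integral equals $\W h_i$, so $0\le d_i\le\W h_i$ by convexity. Using the nodal values $u_i$ as a competitor,
\[
\W_N^2\le\sum_i\frac{(\W h_i-d_i)^2}{h_i}\le\W^2-\W\sum_id_i .
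\]
For at least $cN$ cells, $[u_i,u_{i+1}]\subset J$ and $\delta u_i\asymp h_i\asymp N^{-1}$. On each of them $d_i\ge cN^{-3}$. On the same cells $|\ddot u|\ge c$, so the squared $L^2$ distance of $m$ from any constant is at least $cN^{-3}$. This proves the first two bounds.

Now let $u(0)=-1$, and put $z=1+u$ and $z_1=1+u_1$. For the geometric mean, $\omega$ is asymptotic to a multiple of $z^{-1/4}$ as $z\to0$. Hence $d_0/(\W h_0)\to1-\frac34\,2^{1/4}>0$. For the logarithmic mean $\omega(u)^2=\operatorname{artanh}(u)/(2u)$, so $\omega\asymp|\log z|^{1/2}$ and $\omega''\asymp z^{-2}|\log z|^{-1/2}$ for small $z$. Therefore $h_0\asymp z_1|\log z_1|^{1/2}$ and $d_0\ge cz_1|\log z_1|^{-1/2}\ge ch_0/|\log h_0|$. Since $h_0\asymp N^{-\gamma}$, both claims follow.
\end{proof}

Thus the two orders in Theorem~\ref{thm:main}(i) cannot be improved, even for positive data. For Dirac data, second order fails on the uniform grid and for every $\gamma<2$. We do not know whether the logarithmic factors in \eqref{eq:eps} are needed.

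\begin{thebibliography}{CCWW22}
\bibitem[BB00]{BB} J.-D.~Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84 (2000), 375--393.

\bibitem[Br99]{Br} Y.~Brenier. Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations. \emph{Comm. Pure Appl. Math.} 52 (1999), 411--452.

\bibitem[CCDZ26]{CCDZ} Q.~Chen, J.~Cui, L.~Dieci and H.~Zhou. Newton's method for optimal transport problem on graphs. arXiv:2605.07408, 2026.

\bibitem[CCWW22]{CCWW} J.~A.~Carrillo, K.~Craig, L.~Wang and C.~Wei. Primal dual methods for Wasserstein gradient flows. \emph{Found. Comput. Math.} 22 (2022), 389--443.

\bibitem[EM12]{EM} M.~Erbar and J.~Maas. Ricci curvature of finite Markov chains via convexity of the entropy. \emph{Arch. Ration. Mech. Anal.} 206 (2012), 997--1038.

\bibitem[EMW19]{EMW} M.~Erbar, J.~Maas and M.~Wirth. On the geometry of geodesics in discrete optimal transport. \emph{Calc. Var. Partial Differential Equations} 58 (2019), 19. Numbering as in arXiv:1805.06040.

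\bibitem[ERSS20]{ERSS} M.~Erbar, M.~Rumpf, B.~Schmitzer and S.~Simon. Computation of optimal transport on discrete metric measure spaces. \emph{Numer. Math.} 144 (2020), 157--200. Numbering as in arXiv:1707.06859.

\bibitem[Gl63]{Gl} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13 (1963), 203--210.

\bibitem[GLM19]{GLM} W.~Gangbo, W.~Li and C.~Mou. Geodesics of minimal length in the set of probability measures on graphs. \emph{ESAIM Control Optim. Calc. Var.} 25 (2019), 78.

\bibitem[GM26]{GM} D.~Gentile and J.~M.~Murphy. Static and dynamic approaches to computing barycenters of probability measures on graphs. arXiv:2603.26940, 2026.

\bibitem[IL26]{IL} S.~Ishida and H.~Lavenant. Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation. \emph{Found. Comput. Math.} 26 (2026), 349--384.

\bibitem[La21]{La} H.~Lavenant. Unconditional convergence for discretizations of dynamical optimal transport. \emph{Math. Comp.} 90 (2021), 739--786.

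\bibitem[Ma11]{Ma} J.~Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.} 261 (2011), 2250--2292.

\bibitem[Mi11]{Mi} A.~Mielke. A gradient structure for reaction--diffusion systems and for energy-drift-diffusion systems. \emph{Nonlinearity} 24 (2011), 1329--1346.

\bibitem[MS99]{MS} V.~Maz'ya and T.~Shaposhnikova. On pointwise interpolation inequalities for derivatives. \emph{Math. Bohem.} 124 (1999), 131--148.

\bibitem[NT21]{NT} A.~Natale and G.~Todeschi. Computation of optimal transport with finite volumes. \emph{ESAIM Math. Model. Numer. Anal.} 55 (2021), 1847--1871.

\bibitem[Sa18]{Sa} F.~Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. \emph{J. Math. Anal. Appl.} 457 (2018), 1649--1674.
\end{thebibliography}

\end{document}
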